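\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\transp}{\mathsf{T}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Elementary Anticoncentration for Multinoulli Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the multinomial anticoncentration inequality of Qian, Fruit, Pirotta and Lazaric
without any concentration theorem, by adding one independent Gaussian variable to the limit vector.
\end{abstract}

\section{Problem Formulation}
Let $p$ be a probability vector in $\mathbb{R}^S$, let
$\wh{p}_n \sim \frac1n \textit{Multinomial}(n,p)$ and let $D>0$. This note concerns the lower tail of
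\begin{equation}\label{eq:Zn}
  Z_n := \max_{v\in[0,D]^S} (\wh{p}_n-p)^\transp v = \frac D2\,\|\wh{p}_n-p\|_1 .
\end{equation}
The two expressions agree because the entries of $\wh{p}_n-p$ sum to zero, so the positive ones
carry half of the $\ell_1$-norm. We first recall earlier results, none of which is used in our proof.

The standard bound on the upper tail has a radius of order $\sqrt{S/n}$.
\begin{proposition}[\citealp{weissman}]
For every $p$, $S\ge2$ and $\delta\in(0,1)$,
\[
  \P\bigg(\|\wh{p}_n-p\|_1\ge\sqrt{\frac{2\log((2^S-2)/\delta)}{n}}\bigg)\le\delta .
\]
\end{proposition}
\citet[Lem.~C.2]{agrawal} asserted that the dimension-free radius $\sqrt{2\log(1/\delta)/n}$ is enough.
The main theorem of \citet{qian} rules this out.
\begin{proposition}[\citealp{qian}]\label{prop:qian}
Let $p$ be uniform, let $D=2$, and let $Z_S$ be the limit in distribution of $\sqrt n Z_n$.
For every $\delta\in(0,1)$,
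\begin{equation}\label{eq:qian}
  \P\bigg(Z_S\ge\sqrt{\frac{2(S-1)}{\pi}}-\sqrt{2\log(2/\delta)}\bigg)\ge1-\delta .
\end{equation}
\end{proposition}
The original statement leaves $D$ unspecified. Its constants are those of $D=2$, for which $Z_n$ is the
$\ell_1$-distance. The other values of $D$ are settled after Thm.~\ref{thm:main}.

\citet{qian} express $Z_S$ through a correlated Gaussian vector, compute its mean, diagonalize the
covariance, bound a Lipschitz constant, and apply the concentration theorem for Lipschitz functions of
Gaussian variables. The diagonalization can be avoided by viewing the vector as a projection of a standard
Gaussian one. Another route is the bounded differences inequality of \citet{mcdiarmid}, which
\citet{berend} apply to the upper tail of $\|\wh{p}_n-p\|_1$. Its lower-tail form, together with the limit of
$\sqrt n\,\E[Z_n]$, also gives Eq.~\ref{eq:qian}. In each of these arguments the tail estimate itself is
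imported from a general theorem on nonlinear functions of many variables, which rests on Gaussian
interpolation, functional inequalities or martingales.

\textit{A simpler proof.}
We show that no such theorem is needed. After the central limit theorem, which defines $Z_S$, we use
only the triangle, Jensen and Markov inequalities and a quadratic bound on $e^u$. The mean of $Z_S$, the
eigenvalues and the Lipschitz constant play no role, and $S-1$ improves to $S$.

The ingredients are classical. Lem.~\ref{lem:coupling} is the decomposition of a normal sample into its
mean and its residuals, read backwards. Lem.~\ref{lem:scalar} is the usual estimate for a variable bounded
on one side, in the manner of \citet{bennett}, and the last step is the method of \citet{chernoff}.
Our contribution is to observe that they suffice for Eq.~\ref{eq:qian} with no loss in the constants.

\section{Theoretical Analysis (the asymptotic case)}\label{sec:analysis}
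From now on $p=(\frac1S,\ldots,\frac1S)$. We write $\xi$ for a standard Gaussian variable and
$\mu:=\E|\xi|=\sqrt{2/\pi}$.

The coordinates of the Gaussian limit are dependent only because they sum to zero. Adding one and the
same independent Gaussian variable, suitably scaled, to all of them makes them independent. The cost in
the normalized $\ell_1$-norm does not grow with $S$.

\begin{lemma}\label{lem:coupling}
Let $D=2$. Then $\sqrt nZ_n$ has a limit in distribution $Z_S\ge0$, which can be realized so that
\[
  Z_S+|\xi|\ \ge\ \frac1{\sqrt S}\sum_{i=1}^S|G_i| ,
\]
where $\xi$ is independent of $Z_S$, and $G_1,\ldots,G_S$ are i.i.d.\ standard Gaussian variables.
\end{lemma}

The right-hand side is a sum of i.i.d.\ terms, so it is enough to study one of them.

\begin{lemma}\label{lem:scalar}
For $0\le s\le\mu$, we have $\E\big[e^{-s|\xi|}\big]\le e^{-\mu s+s^2/4}$.
\end{lemma}

A tail bound $e^{-t^2/2}$ for the sum would only require the coefficient $1/2$ in place of $1/4$.
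The difference pays for the extra term $|\xi|$.

\begin{theorem}\label{thm:main}
Let $S\ge1$, $D>0$, $p=(\frac1S,\ldots,\frac1S)$ and $\wh{p}_n\sim\frac1n\textit{Multinomial}(n,p)$.
Let $Z_S$ be the limit in distribution of $\sqrt nZ_n$. For every $\delta\in(0,1)$,
\[
  \P\Bigg(Z_S\ge\frac D2\bigg(\sqrt{\frac{2S}{\pi}}-\sqrt{2\log(2/\delta)}\bigg)\Bigg)\ge1-\delta .
\]
\end{theorem}

The case $D=2$ contains Prop.~\ref{prop:qian}. Since $Z_S$ is nonnegative and proportional to $D$,
Eq.~\ref{eq:qian} follows for every $D\ge2$. For $D<2$ the factor $D/2$ cannot be
omitted.\footnote{In App.~\ref{app:coupling} each $Y_i$ has variance $1-1/S$, so
$\E[Z_S]=\frac D2\mu\sqrt{S-1}$. Eq.~\ref{eq:qian} would force
$\E[Z_S]\ge(1-\delta)\big(\mu\sqrt{S-1}-\sqrt{2\log(2/\delta)}\big)$, which fails when $1-\delta>D/2$ and
$S$ is large.}
For any $D$ and any fixed confidence level, a radius for $Z_n$ that is valid for all $n$ must therefore
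grow at least like $\sqrt S$.

\appendix
\section{Proofs for the asymptotic case}
We prove the three statements of Sec.~\ref{sec:analysis} in order. The all-ones vector of
$\mathbb{R}^S$ is denoted by $e_S$.

\subsection{Proof of Lem.~\ref{lem:coupling}}\label{app:coupling}
The vector $\wh{p}_n$ is the average of $n$ independent, uniformly chosen standard basis vectors, each
with mean $p$ and covariance $\frac1S\big(I_S-\frac1Se_Se_S^\transp\big)$. By the central limit theorem,
Eq.~\ref{eq:Zn} and the continuity of the norm,
\[
  \sqrt{nS}\,(\wh{p}_n-p)\xrightarrow{\ \mathcal D\ }Y\sim\mathcal N\Big(0,\,I_S-\tfrac1Se_Se_S^\transp\Big),
  \qquad
  \sqrt nZ_n\xrightarrow{\ \mathcal D\ }Z_S:=\frac{\|Y\|_1}{\sqrt S}.
\]
Take $\xi$ independent of $Y$ and set $G:=Y+\xi e_S/\sqrt S$. This is a centered Gaussian vector with
covariance $I_S$, and the triangle inequality gives $\|G\|_1\le\|Y\|_1+\sqrt S\,|\xi|$.
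Divide by $\sqrt S$. \qed

\subsection{Proof of Lem.~\ref{lem:scalar}}
For $u\le\frac34$ we have $e^u-1-u\le\frac23u^2$. Indeed, for $u\le0$ the left-hand side is at most
$u^2/2$ by Taylor's formula, and for $0\le u\le\frac34$ it equals
$\sum_{k\ge2}u^k/k!\le\frac{u^2}2\sum_{j\ge0}(u/3)^j\le\frac23u^2$.

The variable $U:=s(\mu-|\xi|)$ satisfies $U\le\mu^2<\frac34$, $\E[U]=0$ and
$\E[U^2]=(1-\frac2\pi)s^2\le\frac38s^2$. Hence $\E[e^U]\le1+s^2/4\le e^{s^2/4}$. \qed

\subsection{Proof of Thm.~\ref{thm:main}}
By scaling, take $D=2$. Let $t:=\sqrt{2\log(2/\delta)}$. As $Z_S\ge0$, we may assume $t\le\mu\sqrt S$.
Jensen's inequality gives $e^{-\mu t}\le\E[e^{-t|\xi|}]$. Using in turn the independence of $\xi$ and
$Z_S$, the inequality of Lem.~\ref{lem:coupling}, and Lem.~\ref{lem:scalar} with $s=t/\sqrt S$, we get
\[
  e^{-\mu t}\,\E\big[e^{-tZ_S}\big]
  \le\E\big[e^{-t(Z_S+|\xi|)}\big]
  \le\Big(\E\big[e^{-t|G_1|/\sqrt S}\big]\Big)^{S}
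  \le e^{-\mu t\sqrt S+t^2/4}.
\]
By Markov's inequality, $\mu t\le\mu^2+t^2/4$ and $e^{\mu^2}=e^{2/\pi}<2$,
\[
  \P\big(Z_S<\mu\sqrt S-t\big)
  \le e^{t(\mu\sqrt S-t)}\,\E\big[e^{-tZ_S}\big]
  \le e^{\mu t-3t^2/4}
  \le e^{\mu^2-t^2/2}
  <2e^{-t^2/2}=\delta .
\]
This is the claimed bound. \qed

\end{document}
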